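\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ropt}{r_{\textup{optimal}}}
\newcommand{\dbud}{\delta_{\textup{budget}}}
\newcommand{\espent}{\epsilon_{\textup{spent}}}

\begin{document}

\title{A Short Proof of the Optimal Noise-Reuse Ratio for Saving Differential-Privacy Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensitive dataset is often asked the same query several times at different privacy levels. Zhao \emph{et al.} showed that privacy cost can be saved by building a new Gaussian response from a fraction $r$ of the noise in an old one. Their main theorem gives the exact distribution of the privacy loss for each $r$ and identifies the best $r$. We prove this theorem from the definition of privacy loss in two short steps. First, subtracting $r$ times the old response from the new one is reversible and leaves an independent Gaussian mechanism. This gives the loss. Second, the cost of two responses does not depend on which is regarded as the older. This gives the optimum, and shows that optimal partial reuse is full reuse read backwards in time. The proof needs no conditional densities, differentiation, matrix inversion or Brownian motion, and it imports no result on differential privacy. We also derive the total cost of a sequence of queries and its exact $(\epsilon,\delta)$ guarantee.
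\end{abstract}

\section{Introduction}\label{sec-intro}

Statistics computed from personal records can reveal information about the people behind them. Differential privacy (DP)~\cite{dmns,dkmmn} limits this leakage by randomizing each answer, commonly with Gaussian noise. Leakage accumulates from one answer to the next, so the holder of a dataset has a finite privacy budget to spend.

When a query is repeated, drawing fresh noise every time wastes part of that budget. Zhao \emph{et al.}~\cite{zhao} built a system that stores past responses on a blockchain and reuses their noise. It rests on their Theorem~1, which determines the privacy loss caused by reusing a fraction $r$ of an old noise. If the old and new noise levels are $\sigma_j$ and $\sigma_m$, the best fraction is $\min\{1,\sigma_m^2/\sigma_j^2\}$.

The proof in~\cite{zhao} evaluates conditional densities, establishes the independence of two terms that both involve the old response, and minimizes a rational function by differentiation. The shortest related argument that we know is the inverse-variance weighting of Andersson \emph{et al.}~\cite{andersson}. It starts from the optimal weights and does not give the loss for other fractions. Section~\ref{sec-related} compares these arguments with ours, which consists of one subtraction and one exchange of indices.

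\textbf{Contributions.} The algorithm and the main theorem are due to~\cite{zhao}. This paper contributes the following.
\begin{itemize}
\item First, we give a short, self-contained proof of the whole theorem (Appendix~A). It applies to every dimension and every feasible real $r$, including the endpoints, and it shows that the optimum is unique.
\item Second, the proof explains the two branches of the optimal fraction by one rule: the noisier response should fully reuse the noise of the more accurate one, whichever came first.
\item Third, we recover the cost updates and the total cost in \cite[Theorems~2 and~3]{zhao}. Their loss formulas hold as stated. Their conversion to $(\epsilon,\delta)$ needs two corrections, which we supply.
\end{itemize}

\textbf{Organization.} Section~\ref{sec-prelim} gives the definitions. Section~\ref{sec-system} describes the algorithm and states the results. Section~\ref{sec-related} reviews earlier arguments, Section~\ref{sec-discussion} discusses the two corrections, and Section~\ref{sec-conclusion} concludes. The appendix contains all proofs.

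\textbf{Notation.} We write $x_+=\max\{x,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. Table~\ref{table-notation} lists the recurring symbols.

\begin{table}[!h]
\caption{Recurring symbols}\label{table-notation}
\centering
\begin{tabular}{|l|l|}
\hline
$D,D'$ & neighboring datasets \\ \hline
$Q_i$, $Y_i$ & $i$-th query and its response ($\widetilde Q_i$ in \cite{zhao}) \\ \hline
$\sigma_i>0$ & standard deviation of the noise in $Y_i$ \\ \hline
$Z$ & $\N(0,I)$ vector independent of the past \\ \hline
$r$ & fraction of the old noise that is reused \\ \hline
$s$ & standard deviation of the fresh noise \\ \hline
$\gamma_\delta$ & $\sqrt{2\ln(1.25/\delta)}$ \\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec-prelim}

Section~\ref{sec-dp} recalls differential privacy, and Section~\ref{sec-loss} recalls the privacy loss.

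\subsection{Differential Privacy}\label{sec-dp}

Fix any symmetric neighboring relation on datasets, and let $\epsilon>0$ and $0<\delta<1$.

\begin{defn}[$(\epsilon,\delta)$-Differential privacy~\cite{dkmmn}]
A mechanism $M$ is $(\epsilon,\delta)$-DP if, for all neighbors $D,D'$ and all measurable $S$,
\[
\mathbb P[M(D)\in S]\le e^\epsilon\,\mathbb P[M(D')\in S]+\delta .
\]
\end{defn}

A query $Q$ maps datasets to a Euclidean space. Its sensitivity $\Delta$ is the supremum of $\|Q(D)-Q(D')\|$ over neighbors. The classical calibration~\cite{dworkroth} adds Gaussian noise of standard deviation $\gamma_\delta\Delta/\epsilon$. We call $(\epsilon,\delta)$ \emph{valid} if this calibration makes a real query of sensitivity $1$ satisfy $(\epsilon,\delta)$-DP.

\subsection{Privacy Loss}\label{sec-loss}

\begin{defn}[Privacy loss and cost]
Fix $D,D'$. Let $p,p'$ be densities of $M(D),M(D')$ with respect to a common $\sigma$-finite measure. The privacy loss of $M$ is
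\[
L_M=\ln\frac{p(M(D))}{p'(M(D))}.
\]
We say that $M$ has \emph{cost} $V$ if $L_M\sim\N(V/2,V)$. Cost $0$ means $L_M=0$, and cost $\infty$ means $L_M=\infty$, almost surely.
\end{defn}

The choice of the common measure does not affect $L_M$. We allow a general measure because a list containing the same response twice has no Lebesgue density. In formulas for costs, $0/0=0$ and $x/0=\infty$ for $x>0$.

The next lemma collects three standard consequences of the definition; see, e.g.,~\cite{dworkroth,bunsteinke,ballewang}. Appendix~A includes their proofs.

\begin{lem}\label{lem-basic}
Fix $D,D'$.
\begin{itemize}
\item[(a)] Applying a fixed bijection, measurable in both directions, to the output of a mechanism leaves its loss unchanged.
\item[(b)] If $M_1,M_2$ use independent randomness and have costs $V_1,V_2$, then $(M_1,M_2)$ has cost $V_1+V_2$.
\item[(c)] For a query $R$ and $s\ge0$, the mechanism $R+sZ$ has cost $\|R(D)-R(D')\|^2/s^2$.
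\end{itemize}
\end{lem}

\section{System Description}\label{sec-system}

We describe the part of the system in~\cite{zhao} that determines the responses. The blockchain holds the past responses and the budget, and plays no role in the proofs.

\subsection{The Noise-Reuse Algorithm of Zhao et al.}\label{sec-alg}

The $m$-th request specifies a query $Q_m$ and, through its privacy parameters, a noise level $\sigma_m$. As in the analysis of~\cite{zhao}, the sequence of requests is fixed. Equal queries are said to have the same \emph{type}. Let $\Delta_t$ be the sensitivity of type $t$, and put
\[
\tau_{t,m}=\min\{\sigma_i: i\le m,\ Q_i\text{ has type }t\},
\]
with $\min\emptyset=\infty$.

Suppose $Q_m=Q_j=Q$ with $j<m$. Call a real number $r$ \emph{feasible} if $r^2\sigma_j^2\le\sigma_m^2$. Reusing this fraction of the noise in $Y_j$ means answering, on every dataset, with
\begin{equation}\label{eq-reuse}
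Y_m=Q+r(Y_j-Q)+sZ,\quad s=\sqrt{\sigma_m^2-r^2\sigma_j^2}.
\end{equation}
For a request of type $t$, the algorithm proceeds as follows, where $j$ ranges over the earlier requests of that type.

\smallskip
\noindent\textbf{Case 1):} There is no such $j$. Return $Y_m=Q_m+\sigma_mZ$.

\noindent\textbf{Case 2A):} Some $\sigma_j$ equals $\sigma_m$. Use (\ref{eq-reuse}) with this $j$ and $r=1$, so that $Y_m=Y_j$.

\noindent\textbf{Case 2B):} Every $\sigma_j$ exceeds $\sigma_m$. Use (\ref{eq-reuse}) with the smallest $\sigma_j$ and $r=\sigma_m^2/\sigma_j^2$.

\noindent\textbf{Case 2C):} Otherwise, use (\ref{eq-reuse}) with the largest $\sigma_j$ below $\sigma_m$ and $r=1$.
\smallskip

The algorithm charges
\begin{equation}\label{eq-charge}
\gamma_{\dbud}^2\,\Delta_t^2\,\big(\sigma_m^{-2}-\tau_{t,m-1}^{-2}\big)_+
\end{equation}
against a budget $\epsilon_{\textup{budget}}^2$, and refuses a request that it cannot pay for. Refusals depend on neither the data nor the noise, so we omit refused requests from the sequence.

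\subsection{Explaining the Optimal Reuse Fraction}

The following is the main theorem of~\cite{zhao}, extended from $r\in[0,1]$ to all feasible $r$ and with uniqueness added.

\begin{thm}[\textbf{Privacy loss under reuse and the optimal fraction}]\label{thm-main}
Fix $D,D'$, and suppose that $(Y_1,\dots,Y_{m-1})$ has privacy loss $\N(A/2,A)$ with $A<\infty$. Suppose that $Q_m=Q_j=Q$ for some $j<m$, and that $Y_j-Q\sim\N(0,\sigma_j^2I)$. Put $h=Q(D)-Q(D')$ and define $Y_m$ by (\ref{eq-reuse}) with a feasible $r$. Then $Y_m-Q\sim\N(0,\sigma_m^2I)$, and the following hold.
\begin{itemize}
\item[(i)] The privacy loss of $(Y_1,\dots,Y_m)$ is $\N(B_r/2,B_r)$, where
\[
B_r=A+\frac{\|h\|^2(1-r)^2}{\sigma_m^2-r^2\sigma_j^2}.
\]
\item[(ii)] Over all feasible $r$, the cost $B_r$ is minimized by
\[
\ropt=\min\{1,\sigma_m^2/\sigma_j^2\},
\]
which is the only minimizer if $h\ne0$. The minimum is
\[
B_{\ropt}=A+\|h\|^2\big(\sigma_m^{-2}-\sigma_j^{-2}\big)_+ .
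\]
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~A.
\end{proof}

Result (i) holds because, to someone who knows $Y_j$, seeing $Y_m$ is the same as seeing
\[
Y_m-rY_j=(1-r)Q+sZ,
\]
and this is an ordinary Gaussian mechanism with fresh noise.

Result (ii) comes from reading Result (i) in both directions. In each coordinate the two noises have covariance $\kappa=r\sigma_j^2$. The same pair of responses could therefore be generated in the opposite order, with $Y_j$ reusing the fraction $\bar r=\kappa/\sigma_m^2$ of the noise in $Y_m$. In either order, the pair costs as much as its first member plus a nonnegative term that vanishes under full reuse. So the best choice is $r=1$ if $Y_j$ is the more accurate response, and $\bar r=1$ if $Y_m$ is. Eq.~(\ref{eq-swap}) in Appendix~A expresses this symmetry as an identity that can be checked directly.

\subsection{Converting the Cost to Privacy Parameters}

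For $V\ge0$, define the nondecreasing function
\begin{equation}\label{eq-H}
H_\epsilon(V)=\sup_{a\in\mathbb R}\big[\Phi(a)-e^\epsilon\Phi(a-\sqrt V)\big].
\end{equation}
The next lemma is not needed for Theorem~\ref{thm-main}. Its content is known from~\cite{ballewang,gdp,dworkroth}, and we prove it for completeness.

\begin{lem}\label{lem-dp}
Suppose that $M$ has a cost $V(D,D')$ for each pair of neighbors, and that these costs have supremum $V^*<\infty$.
\begin{itemize}
\item[(a)] $M$ is $(\epsilon,\delta)$-DP if and only if $H_\epsilon(V^*)\le\delta$.
\item[(b)] $M$ is $(\epsilon,\delta)$-DP for every valid pair with $\epsilon^2\ge\gamma_\delta^2V^*$.
\item[(c)] Every pair $(\epsilon,\delta)$ with $\epsilon\le1$ is valid.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix~B.
\end{proof}

\subsection{Analyzing the Accumulated Cost}

Write $h_t=Q(D)-Q(D')$ for the query $Q$ of type $t$.

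\begin{thm}[\textbf{Each type is paid for once, at its lowest noise level}]\label{thm-total}
Let $Y_1,\dots,Y_m$ be the responses of the algorithm in Section~\ref{sec-alg}.
\begin{itemize}
\item[(i)] Each $Y_i-Q_i$ is $\N(0,\sigma_i^2I)$, and $(Y_1,\dots,Y_m)$ has privacy loss $\N(G_m/2,G_m)$, where
\begin{equation}\label{eq-G}
G_m(D,D')=\sum_t\|h_t\|^2/\tau_{t,m}^2 .
\end{equation}
\item[(ii)] Let $G_m^*$ be the supremum of $G_m$ over neighbors. The charges (\ref{eq-charge}) add up to
\[
\espent^2=\gamma_{\dbud}^2\sum_t\Delta_t^2/\tau_{t,m}^2\ \ge\ \gamma_{\dbud}^2G_m^*,
\]
with equality if one pair of neighbors attains every $\Delta_t$.
\item[(iii)] The responses are jointly $(\epsilon,\delta)$-DP if and only if $H_\epsilon(G_m^*)\le\delta$. This holds for every valid pair with $\epsilon^2\ge\gamma_\delta^2G_m^*$, and hence for $(\espent,\dbud)$ whenever that pair is valid.
\end{itemize}
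\end{thm}
\begin{proof}
See Appendix~C.
\end{proof}

\begin{rem}
The increment $G_m-G_{m-1}$ is $\|h_t\|^2\sigma_m^{-2}$ in Case~1), $\|h_t\|^2(\sigma_m^{-2}-\tau_{t,m-1}^{-2})$ in Case~2B), and zero otherwise. These are the updates in \cite[Theorem~2]{zhao}. The total in \cite[Theorem~3]{zhao} is (\ref{eq-G}), with each summand split into its Case~1) part and its Case~2B) part.
\end{rem}

\section{Related Work}\label{sec-related}

We compare the proof with the two closest arguments, and then credit the other ideas on which it draws.

\subsection{Comparison with Zhao et al.~\cite{zhao}}

The original proof is the only earlier one we know that covers both parts of Theorem~\ref{thm-main}. The differences are as follows.
\begin{itemize}
\item For Result (i), it factors the joint density, evaluates two conditional densities through four auxiliary variables, and then argues that the resulting summands are independent. After the subtraction there is nothing to condition on, and independence holds by construction.
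\item For Result (ii), it differentiates $B_r$ and studies the sign of the derivative in two regimes. Here both regimes follow from the nonnegativity of a square, applied once in each order.
\item Its density calculation is written for scalar responses and $s>0$. Ours covers vectors and $s=0$, which occurs in Case~2A).
\end{itemize}

\subsection{Comparison with Andersson et al.~\cite{andersson}}

Andersson \emph{et al.} refine a release by drawing an independent one and averaging the two with inverse-variance weights. At $r=\sigma_m^2/\sigma_j^2<1$, our subtraction undoes their average, so at that fraction the decomposition is theirs.
\begin{itemize}
\item They compute the variance of the average and bound the cost by composition. To show that the most accurate release carries all the information, they also compute the covariances of the releases \cite[Lemma~3.2 and Corollary~3.5]{andersson}. Since we use the decomposition as a bijection, we obtain the exact loss in a single step.
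\item Their weights are fixed at the outset, so the formula for $B_r$ and the uniqueness of its minimizer would need further arguments. The subtraction works for every $r$, and the optimal weights come out of the exchange of order. We have not seen this derivation of the optimum elsewhere.
\item Their algorithm is lossless for every \emph{subset} of its releases. That stronger property is not claimed in~\cite{zhao} or here.
\end{itemize}

\subsection{Other Related Work}

\textbf{Gradual Release.} Li \emph{et al.}~\cite{li} correlate Gaussian noise across trust levels. Koufogiannis \emph{et al.}~\cite{koufogiannis} introduce gradual release under DP and treat Gaussian noise through Brownian motion. Whitehouse \emph{et al.}~\cite{whitehouse} find the loss of the Brownian mechanism for adaptively chosen levels. The picture of a noisier release as a more accurate one plus independent noise comes from this line of work. In our notation it is the case $\bar r=1$.

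\textbf{Correlated Gaussian Mechanisms.} Passing to independent noise by a linear change of variables is a standard device; see, e.g., Lebeda~\cite{lebeda}. Xiao \emph{et al.}~\cite{xiao-fitness,xiao-common} express the cost of a linear Gaussian mechanism through its inverse covariance matrix. With block inversion, that formula gives another route to Result~(i) when the responses are jointly Gaussian with nonsingular covariance. Theorem~\ref{thm-main} assumes neither property.

\textbf{Budget Accounting.} Khoshmehr and Beltran~\cite{khoshmehr} use inverse-variance weighting for repeated scalar queries and show that online spending matches the offline optimum. The induction in Appendix~C is the same as their running-maximum argument and the telescoping sum in~\cite{zhao}.

\section{Discussion and Future Work}\label{sec-discussion}

Theorem~\ref{thm-total} carries two qualifications that are absent from the corresponding statements in~\cite{zhao}. We show that neither can be dropped. They do not affect Theorem~\ref{thm-main}.

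\subsection{Range of the Privacy Parameters}

In~\cite{zhao}, the classical calibration is used for all $\epsilon$. Balle and Wang~\cite{ballewang} showed that it fails for large $\epsilon$, even for one query. To see this, fix $\delta$ and take $V=\epsilon^2/\gamma_\delta^2$ and $a=\sqrt V/2$ in (\ref{eq-H}). The bound $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$ gives
\[
H_\epsilon(V)\ge\Phi\Big(\frac{\epsilon}{2\gamma_\delta}\Big)-e^{\epsilon-\epsilon^2/(8\gamma_\delta^2)},
\]
which tends to $1$ as $\epsilon\to\infty$. So not every pair is valid. The criterion $H_\epsilon(G_m^*)\le\delta$ is exact for all $\epsilon$.

\subsection{Sensitivities of Different Query Types}

In \cite[Theorem~3]{zhao}, $G_m^*$ is equated with $\sum_t\Delta_t^2/\tau_{t,m}^2$. In general the sum is only an upper bound. Let each record take one of three values, and release the three counts at noise level $1$. The sum is $3$, but adding, deleting or modifying a record changes at most two counts, so $G_m^*\le2$. This discrepancy only makes the charges conservative.

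\subsection{Adaptive Queries}

If requests depend on earlier responses, $G_m$ becomes random and the loss need not be Gaussian. Like~\cite{zhao}, we do not treat this setting. The subtraction remains reversible there, so a natural next step is to combine it with fully adaptive composition~\cite{smith}.

\section{Conclusion}\label{sec-conclusion}

We have proved the noise-reuse theorem of Zhao \emph{et al.} directly from the definition of privacy loss. A reversible subtraction gives the loss for every reuse fraction, and exchanging the order of the two responses identifies the best fraction. The total cost of their algorithm then follows by induction.

\appendix

\subsection{\textbf{Proof of Lemma~\ref{lem-basic} and Theorem~\ref{thm-main}}}

\begin{proof}[Proof of Lemma~\ref{lem-basic}]
(a) After a bijection $f$, the densities with respect to the image measure are $p\circ f^{-1}$ and $p'\circ f^{-1}$, and they are evaluated at $f(M(D))$.

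(b) Densities multiply, so the loss is the sum of the two independent losses.

(c) For $s>0$, put $g=(R(D)-R(D'))/s$. The loss is
\[
\tfrac12\|Z+g\|^2-\tfrac12\|Z\|^2=\tfrac12\|g\|^2+\langle g,Z\rangle,
\]
which is $\N(\|g\|^2/2,\|g\|^2)$. For $s=0$ the output is deterministic, so the loss is $0$ if $R(D)=R(D')$ and $\infty$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The two noise terms in (\ref{eq-reuse}) are independent centered Gaussians and $r^2\sigma_j^2+s^2=\sigma_m^2$. Hence $Y_m-Q\sim\N(0,\sigma_m^2I)$.

(i) \emph{Subtract.} In the list $(Y_1,\dots,Y_m)$, replace $Y_m$ by
\[
Y_m-rY_j=(1-r)Q+sZ .
\]
Adding $rY_j$ undoes this change, so the loss is the same by Lemma~\ref{lem-basic}(a). The new entry is independent of the others and has cost $\|h\|^2(1-r)^2/s^2$ by Lemma~\ref{lem-basic}(c). By Lemma~\ref{lem-basic}(b), the list has cost $B_r$.

(ii) \emph{Exchange the order.} If $h=0$, then $B_r=A$ for all $r$. Otherwise we must minimize $c=(1-r)^2/s^2$. We have $c\ge0$, with equality exactly at $r=1$. This settles the case $\sigma_m\ge\sigma_j$, in which $r=1$ is feasible.

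Let $\sigma_m<\sigma_j$. Then $r\ne1$, so $s=0$ gives $c=\infty$. For $s>0$, define $\kappa$ and $\bar r$ by $\kappa=r\sigma_j^2=\bar r\sigma_m^2$. Then
\begin{align}
\frac1{\sigma_j^2}+\frac{(1-r)^2}{\sigma_m^2-r^2\sigma_j^2}
&=\frac{\sigma_j^2+\sigma_m^2-2\kappa}{\sigma_j^2\sigma_m^2-\kappa^2}\nonumber\\
&=\frac1{\sigma_m^2}+\frac{(1-\bar r)^2}{\sigma_j^2-\bar r^2\sigma_m^2}.\label{eq-swap}
\end{align}
The first equality adds two fractions. The second is the first with $j$ and $m$ exchanged, since the middle expression is symmetric. The last denominator is $s^2\sigma_j^2/\sigma_m^2>0$. Hence $c\ge\sigma_m^{-2}-\sigma_j^{-2}$, with equality exactly at $\bar r=1$, that is, at $r=\sigma_m^2/\sigma_j^2$. This $r$ is feasible, with $s^2=(1-r)\sigma_m^2>0$.
\end{proof}

\subsection{\textbf{Proof of Lemma~\ref{lem-dp}}}

\begin{proof}
(a) Fix neighbors with cost $V$, output laws $P,P'$ and densities $p,p'$. We claim that
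\begin{equation}\label{eq-claim}
\max_S\,[P(S)-e^\epsilon P'(S)]=H_\epsilon(V).
\end{equation}
Both sides vanish if $V=0$. For $V>0$, let $f$ be the density of $\N(V/2,V)$ and put $S_x=\{p>e^xp'\}$. The function $e^{-u}f(u)=f(u+V)$ integrates to $1$. Hence $P'(p>0)=1$, and this function is the density of $\ln(p/p')$ under $P'$. With $a=(V/2-x)/\sqrt V$, it follows that
\[
P(S_x)=\Phi(a),\qquad P'(S_x)=\Phi(a-\sqrt V).
\]
Thus $H_\epsilon(V)$ is the supremum of $P(S)-e^\epsilon P'(S)$ over the sets $S_x$. One of them, $S_\epsilon$, maximizes this difference over all sets, which proves (\ref{eq-claim}). The bracket in (\ref{eq-H}) is continuous and nondecreasing in $V$, so the supremum of (\ref{eq-claim}) over neighbors is $H_\epsilon(V^*)$.

(b) By (a) and Lemma~\ref{lem-basic}(c), a pair is valid exactly when $H_\epsilon(\epsilon^2/\gamma_\delta^2)\le\delta$. Now use the monotonicity of $H_\epsilon$.

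(c) Evaluating (\ref{eq-claim}) at $S_\epsilon$ gives
\[
H_\epsilon(V)=\int_0^\infty(1-e^{-u})f(\epsilon+u)\,du .
\]
For $u\ge0$ we have $f(\epsilon+u)\le e^{\epsilon/2-\epsilon^2/(2V)}f(u)$. Also,
\[
\int_0^\infty(1-e^{-u})f(u)\,du=\int_0^Vf(u)\,du\le\sqrt{\frac V{2\pi}} .
\]
Take $V=\epsilon^2/\gamma_\delta^2$, so that $e^{-\epsilon^2/(2V)}=0.8\,\delta$. Since $\epsilon\le1$ and $\gamma_\delta>\sqrt{2\ln1.25}>2/3$, we have $\sqrt V<1.5$. Therefore
\[
H_\epsilon(V)\le 0.8\,\delta\cdot\frac{1.5\sqrt e}{\sqrt{2\pi}}<\delta .\qedhere
\]
\end{proof}

\subsection{\textbf{Proof of Theorem~\ref{thm-total}}}

\begin{proof}
We prove (i) by induction on $m$. The empty list has cost $G_0=0$. Let $Q_m$ have type $t$, and write $\tau=\tau_{t,m-1}$. In Case~1), we have $\tau=\infty$, and Lemma~\ref{lem-basic}(b) and (c) apply. In the other cases Theorem~\ref{thm-main} applies with $r=\ropt$, where $\sigma_j=\tau$ in Case~2B) and $\tau\le\sigma_j\le\sigma_m$ in Cases~2A) and~2C). In every case $Y_m-Q_m\sim\N(0,\sigma_m^2I)$, and the cost grows by $\|h_t\|^2$ times
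\begin{equation}\label{eq-step}
\big(\sigma_m^{-2}-\tau^{-2}\big)_+=\tau_{t,m}^{-2}-\tau_{t,m-1}^{-2}.
\end{equation}
This growth equals $G_m-G_{m-1}$, which proves (i).

By (\ref{eq-step}), the charges (\ref{eq-charge}) telescope in the same way. Together with $\|h_t\|\le\Delta_t$, this gives (ii). Result (iii) follows from (i), (ii) and Lemma~\ref{lem-dp}.
\end{proof}

\end{document}
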